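# Uniform Lipschitz Property of Monotone P-Splines: A Maximum Principle Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sup-norm analysis of monotone penalized splines rests on a theorem of Shen and Wang: for equally spaced knots and design points and a suitable first-order difference penalty, the optimal spline coefficients are Lipschitz in the weighted data, with an $\ell_\infty$-constant independent of the number of knots. This paper gives a short, self-contained proof of that theorem. Two solutions are compared at a single index where their difference is largest, and one argument covers every spline degree. In degree zero it gives the constant one for every positive penalty. In positive degree it gives an explicit constant whenever each knot interval carries at least two design points and the normalized penalty exceeds a threshold depending only on the degree. No growth condition linking the penalty to the number of knots is needed.

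## 1 Introduction

Monotonicity is often the only structural information available about a regression function. Consider the recovery of a nondecreasing function $f:[0,1]\to\mathbb R$ from observations $y_i=f(x_i)+\sigma z_i$, $i=1,\dots,n$, where the $z_i$ are independent standard normal variables. The monotone P-spline estimator fits a spline of degree $p$ by least squares, penalizes the differences of consecutive B-spline coefficients as in [3], and requires these differences to be nonnegative. The constraint makes the estimator nonlinear, and its dimension grows with $n$. Uniform error bounds therefore call for a stability estimate that does not deteriorate with the dimension.

Shen and Wang [8, Theorem 3.1] proved such an estimate, the *uniform Lipschitz property*, and based their asymptotic theory on it. Their proof splits the solution map into exponentially many linear pieces. For $p\le1$ it studies the inverse of the tridiagonal matrix attached to each piece through recursively defined sequences. It reaches $p\ge2$ by perturbation, under growth conditions on the penalty and the number of knots, and then joins the pieces by polyhedral theory. Altogether it uses four lemmas and six propositions beyond the optimality conditions.

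Later work treats other constraints, again through the linear pieces. Lebair, Shen and Wang [5] handle convex linear P-splines with a small penalty. Lebair and Shen [4] handle unpenalized splines with a nonnegative derivative of arbitrary order, using Shadrin's theorem on the spline projector. For ordinary isotonic regression the sup-norm contraction is classical [7], and Yang and Barber [10] characterize all norms in which contraction holds. These results do not cover the problem of [8] for general $p$, and we know of no other proof for that problem.

The present paper works with the optimality conditions directly, without linear pieces or matrix inverses. Its contributions are as follows.

- The uniform Lipschitz property of [8] is proved in full by one argument for all degrees (Theorem 3.1). For $p\ge1$ the proof needs only two design points per knot interval and a normalized penalty above a constant depending on $p$. This removes the growth conditions imposed in [8] for $p\ge2$.

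- The central estimate (Proposition 3.1) holds for any banded, positive semidefinite Gram matrix with nonnegative entries and positive row sums, once the penalty exceeds $p^2$ times the largest row sum. Under these conditions it also applies to unequally spaced knots and design points (Corollary 3.1).

Two ingredients are borrowed. The optimality conditions in terms of cumulative residuals are those of [8, Lemma 2.2], and they have a counterpart for monotone smoothing splines in [6]; we derive them again below. Testing an equation at an extremal component is the classical device behind discrete maximum principles [1] and bounds for diagonally dominant matrices [9]. The step added here is to choose an extremal component at which the difference of the cumulative residuals changes sign.

Section 2 sets up the estimator and its optimality conditions. Section 3 proves the theorem and records its implications. Section 4 discusses the hypotheses, and Section 5 concludes.

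## 2 The Estimator and Its Optimality Conditions

We use the setting of [8]. Fix a degree $p\ge0$. The design points are $x_i=i/n$, and the knots are $t_j=j/K_n$, $j=0,\dots,K_n$, where $K_n\ge p+1$ and $M_n\equiv n/K_n$ is an integer. The knot sequence may be extended either with equal spacing or by repeating the endpoints; the proofs cover both conventions.

Put $N\equiv K_n+p$, and let $B_1,\dots,B_N$ be the B-splines of degree $p$. For $p=0$ these are the indicators of $[0,t_1],(t_1,t_2],\dots,(t_{K_n-1},1]$. We need only the following standard facts [2, Chapter IX].

- **(B1)** On $[0,1]$, $B_k\ge0$ and $\sum_kB_k=1$.
- **(B2)** On $(0,1]$, $B_k$ vanishes outside $(t_{k-p-1},t_k]$. Moreover, $B_jB_k=0$ on $[0,1]$ if $|j-k|>p$.
- **(B3)** For $p\ge1$, the B-spline recurrence gives the end pieces
$$
B_k(x)=\prod_{j=1}^p\frac{x-t_{k-p-1}}{t_{k-p-1+j}-t_{k-p-1}}\quad\text{on }[t_{k-p-1},t_{k-p}],\ \text{ if }k\ge p+1,
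$$
$$
B_k(x)=\prod_{j=1}^p\frac{t_k-x}{t_k-t_{k-j}}\quad\text{on }[t_{k-1},t_k],\ \text{ if }k\le K_n.
$$

Let $\Omega\equiv\{b\in\mathbb R^N:b_1\le\dots\le b_N\}$. Given $\lambda^*>0$, the estimator is $\hat f_y=\sum_k\hat b_kB_k$, where $\hat b$ minimizes
$$
\sum_{i=1}^n\Big(y_i-\sum_{k=1}^Nb_kB_k(x_i)\Big)^2+\lambda^*\sum_{j=1}^{N-1}(b_{j+1}-b_j)^2 \tag{1}
$$
over $\Omega$. Let $X=[B_k(x_i)]_{i,k}$, and let $\beta_n$ be the common value of $\sum_iB_k(x_i)^2$ for $p+1\le k\le K_n$. Set
$$
\Gamma=X^TX/\beta_n,\qquad \lambda=\lambda^*/\beta_n,\qquad \bar y=X^Ty/\beta_n. \tag{2}
$$
Then $\hat b=\hat b(\bar y)$, where for any $u\in\mathbb R^N$,
$$
\hat b(u)\equiv\arg\min_{b\in\Omega}\ \frac12\,b^T\Gamma b-b^Tu+\frac\lambda2\sum_{j=1}^{N-1}(b_{j+1}-b_j)^2. \tag{3}
$$

The next lemma applies to (3) with a general matrix $\Gamma$. We write $a_+=\max(a,0)$ and $\mathbf 1=(1,\dots,1)^T$.

**Lemma 2.1.** *Let $\Gamma$ be symmetric and positive semidefinite with $\mathbf 1^T\Gamma\mathbf 1>0$, and let $\lambda>0$. Then (3) has a unique solution $b=\hat b(u)$. The cumulative residuals $s_j(u)\equiv\sum_{i=1}^j(\Gamma b-u)_i$ satisfy*
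$$
s_0(u)=s_N(u)=0,\qquad \lambda(b_{j+1}-b_j)=\big[s_j(u)\big]_+,\quad 1\le j<N. \tag{4}
$$

*Proof.* The penalty vanishes only on multiples of $\mathbf 1$, so the quadratic part of the objective is positive definite. This gives existence and uniqueness.

Take $b_1\in\mathbb R$ and $d_j=b_{j+1}-b_j\ge0$ as variables. The derivative of the objective in $b_1$ is $s_N$, so $s_N=0$. The derivative in $d_j$ is then $\lambda d_j+s_N-s_j=\lambda d_j-s_j$. It is nonnegative, and it is zero if $d_j>0$. Hence $\lambda d_j=[s_j]_+$. $\square$

## 3 Uniform Lipschitz Property of the Coefficients

For $p\ge1$, define $L_p\equiv3(p+1)(2^pp!)^2$.

**Theorem 3.1.** *In the setting of Section 2, the inequality*
$$
\|\hat b(u)-\hat b(v)\|_\infty\le\kappa_p\|u-v\|_\infty\qquad\text{for all }u,v\in\mathbb R^{K_n+p} \tag{5}
$$
*holds in each of the following cases:*

(a) *$p=0$ and $\lambda>0$, with $\kappa_0=1$;*

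(b) *$p\ge1$, $n/K_n\ge2$ and $\lambda\ge2p^2L_p$, with $\kappa_p=3L_p$.*

This contains all three parts of [8, Theorem 3.1]. The first part is (a). The second asserts (5) for $p=1$, $K_n\ge2$ and all sufficiently large $\lambda$ and $n/K_n$, which follows from (b). The third asserts (5) for $p\ge2$ and all large $n$, with $\kappa_p$ depending only on $p$, when $K_n\sim n^\gamma$ and $\lambda\sim n^{2(\gamma-\varrho)}$ for some $0<\varrho<\gamma<1$. In that regime $K_n$, $n/K_n$ and $\lambda$ all tend to infinity, so (b) applies again.

The idea of the proof is as follows. Let $e$ be the difference of two solutions and $S$ the difference of their cumulative residuals. By (4), the increments of $e$ follow the sign of $S$, so $S$ crosses zero at some maximum point $k$ of $e$. Near the crossing $S$ is small, so $e$ is almost constant there when $\lambda$ is large. The $k$th row of $\Gamma$ thus acts on $e$ almost as multiplication by its row sum, and the direction of the crossing bounds $e_k$ by the data. Subsection 3.1 makes this precise, and Subsection 3.2 bounds the row sums.

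### 3.1 A Maximum Principle

**Proposition 3.1.** *Let $\Gamma$ be a symmetric positive semidefinite $N\times N$ matrix with nonnegative entries and positive row sums $w_1,\dots,w_N$, such that $\Gamma_{jk}=0$ for $|j-k|>p$. Let $w_{\max}=\max_jw_j$ and $\lambda>0$, and suppose that $\varepsilon\equiv p^2w_{\max}/\lambda<1$. Then the solution of (3) satisfies*
$$
\|\hat b(u)-\hat b(v)\|_\infty\le\frac{1+\varepsilon}{1-\varepsilon}\ \max_j\frac{|u_j-v_j|}{w_j}\qquad\text{for all }u,v\in\mathbb R^N. \tag{6}
$$

*Proof.* Put
$$
e=\hat b(u)-\hat b(v),\qquad S_j=s_j(u)-s_j(v),\qquad E=\|e\|_\infty,\qquad R=\max_j\frac{|u_j-v_j|}{w_j}.
$$
After exchanging $u$ and $v$ if necessary, we may assume $\max_je_j=E$. We have $S_0=S_N=0$ and
$$
S_j-S_{j-1}=(\Gamma e)_j-(u_j-v_j),\qquad1\le j\le N. \tag{7}
$$
Since $a\mapsto a_+$ is nondecreasing and 1-Lipschitz, (4) shows that
$$
\lambda(e_{j+1}-e_j)\ \text{ lies between $0$ and $S_j$ (inclusive)},\qquad1\le j<N. \tag{8}
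$$

*Step 1: there is an index $k$ with $e_k=E$ and $S_{k-1}\ge0\ge S_k$.* The last index $j$ with $e_j=E$ has $S_j\le0$, because either $j=N$, or $e_{j+1}<e_j$ and (8) applies. We may therefore let $k$ be the first index with $e_k=E$ and $S_k\le0$. If $S_{k-1}<0$, then $k>1$, and (8) gives $e_{k-1}\ge e_k=E$. This contradicts the choice of $k$.

*Step 2: $e$ is almost constant near $k$.* By (7), consecutive terms of $S$ differ by at most $G\equiv w_{\max}(E+R)$. Step 1 then gives $|S_{k-1}|,|S_k|\le G$, and hence $|S_j|\le pG$ for all indices $j$ with $k-p\le j<k+p$. Summing at most $p$ increments of $e$, each bounded by (8), we get
$$
e_j\ge E-\frac{p^2G}{\lambda}=E-\varepsilon(E+R)\qquad\text{whenever }|j-k|\le p. \tag{9}
$$

*Step 3: the $k$th equation.* Row $k$ of $\Gamma$ is nonnegative, has sum $w_k$, and is supported on $|j-k|\le p$. By (9), (7) and Step 1,
$$
w_k\big(E-\varepsilon(E+R)\big)\le(\Gamma e)_k=(u_k-v_k)+(S_k-S_{k-1})\le w_kR.
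$$
Thus $(1-\varepsilon)E\le(1+\varepsilon)R$, which is (6). $\square$

### 3.2 Row Sums of the Gram Matrix

Let $\nu_k\equiv\sum_iB_k(x_i)$. By (B1), the row sums of the matrix $\Gamma$ in (2) are $w_k=\nu_k/\beta_n$.

**Lemma 3.1.** *If $p\ge1$ and $M_n\ge2$, then $1/L_p\le w_k\le L_p$ for all $k$.*

*Proof.* Let $\delta=1/(2^pp!)$. Since $K_n\ge p+1$, at least one formula in (B3) applies to each $k$, and its $j$th denominator is at most $j/K_n$. Hence $B_k\ge\delta$ on a closed half of some knot interval in $[0,1]$. This half contains at least $\lfloor M_n/2\rfloor\ge M_n/3$ design points. On the other hand, $0\le B_k\le1$, and by (B2), $B_k$ is nonzero at no more than $(p+1)M_n$ design points. Therefore
$$
\frac{\delta^2M_n}{3}\le\sum_{i=1}^nB_k(x_i)^2\le\nu_k\le(p+1)M_n\qquad\text{for all }k. \tag{10}
$$
So $\beta_n$ and every $\nu_k$ lie in one interval whose endpoints have ratio $L_p$. $\square$

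### 3.3 Proof of Theorem 3.1

The matrix $\Gamma$ in (2) is symmetric and positive semidefinite. By (B1) and (B2), its entries are nonnegative and vanish for $|j-k|>p$.

If $p=0$, then $\Gamma=I$ and $\varepsilon=0$ for every $\lambda>0$, so (6) is statement (a).

Under the hypotheses of (b), Lemma 3.1 gives $\varepsilon\le p^2L_p/\lambda\le1/2$ and $1/w_j\le L_p$. The right side of (6) is then at most $3L_p\|u-v\|_\infty$. $\square$

### 3.4 Implications for the Estimator

Equal spacing was used only to define $\beta_n$ and to estimate the row sums. Proposition 3.1 therefore also gives a bound for general designs. Let $\bar f$ denote the estimator computed from the noiseless data $f(x_1),\dots,f(x_n)$.

**Corollary 3.1.** *Consider (1) with arbitrary knots $0=t_0<\dots<t_{K_n}=1$ and arbitrary design points in $[0,1]$. Suppose that every $\nu_k$ is positive and that $\varepsilon\equiv p^2\max_k\nu_k/\lambda^*<1$. Then for all $y,y'\in\mathbb R^n$,*
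$$
\sup_{[0,1]}|\hat f_y-\hat f_{y'}|\le\frac{1+\varepsilon}{1-\varepsilon}\,\|y-y'\|_\infty. \tag{11}
$$
*In the regression model of Section 1,*
$$
\mathbb E\sup_{[0,1]}|\hat f_y-\bar f|\le\frac{1+\varepsilon}{1-\varepsilon}\ \sigma\sqrt{\frac{2\log(2N)}{\min_k\nu_k}}. \tag{12}
$$

*Proof.* Properties (B1) and (B2) hold for these knots as well. Apply Proposition 3.1 with the matrix $X^TX$, the penalty $\lambda^*$, and the vectors $X^Ty$ and $X^Ty'$. Together with (B1), it gives
$$
\sup_{[0,1]}|\hat f_y-\hat f_{y'}|\le\frac{1+\varepsilon}{1-\varepsilon}\ \max_k\Big|\frac1{\nu_k}\sum_{i=1}^nB_k(x_i)(y_i-y_i')\Big|.
$$
Each term in the maximum is a weighted average of the $y_i-y_i'$, which proves (11).

If $y_i'=f(x_i)$, the $k$th average is a centered normal variable with variance at most $\sigma^2/\nu_k$. For $N$ centered normal variables $Z_k$ with variances at most $\tau^2$, the standard Gaussian maximal inequality states that $\mathbb E\max_k|Z_k|\le\tau\sqrt{2\log(2N)}$. This proves (12). $\square$

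Under the hypotheses of Theorem 3.1, we have $\varepsilon\le1/2$, and $\min_k\nu_k$ is at least a constant multiple of $n/K_n$ (by (10) if $p\ge1$; for $p=0$, $\nu_k=M_n$). For $K_n\ge2$, (12) is then of order $\sqrt{n^{-1}K_n\log K_n}$. This recovers the stochastic bound [8, (22)], now in expectation.

## 4 Discussions

The factor in (6) is asymptotically sharp as $\varepsilon\to0$. Indeed, let $w=\Gamma\mathbf 1$. Adding a constant vector to $b$ preserves both $\Omega$ and the penalty, so $\hat b(u+cw)=\hat b(u)+c\mathbf 1$ for every real $c$. No factor smaller than one is therefore possible.

For $p\ge1$, Proposition 3.1 needs some lower bound on $\lambda$. Take $N=2$, $p=1$ and $\Gamma=\mathbf 1\mathbf 1^T$. For $u=(-1,1)^T$ one finds $\hat b(u)=u/(2\lambda)$, while $\hat b(0)=0$, so the Lipschitz constant is unbounded as $\lambda\to0$. This example concerns general matrices. For spline Gram matrices of positive degree, neither Theorem 3.1 nor [8, Theorem 3.1] makes a claim about small penalties. We have not tried to optimize $L_p$.

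## 5 Conclusions

The uniform Lipschitz property of [8] follows from a sign change in the difference of the cumulative residuals and an elementary bound on row sums. The proof is the same in every degree and removes the coupling between the penalty and the number of knots. It can replace the original proof wherever [8, Theorem 3.1] is used; the separate arguments for asymptotic normality in [8, Section 4] are not revisited here. Since (8) relies on both the constraint and the penalty being of first order, higher-order versions would require a further idea.
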